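\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\pspan}{pspan}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cm}{cm}

\begin{document}

\begin{frontmatter}

\title{Dimension-Free Stability of the Upper Bound on the Cosine Measure of $n+k$ Vectors, with $k$ Proportional to $n$}
\author{Claude}
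\date{Autonomous unpublished manuscript}

\begin{abstract}
The cosine measure of a polling set controls the worst-case cost of direct search. For a positive spanning set $\Sset$ of $n+k$ unit vectors in $\R^n$, the deficit $\delta=\cm(\Sset)^{-2}-n^2/k$ is nonnegative. We prove that, for $n/\rho\le k\le n$, the set lies within total squared distance $C\delta$ of a union of $k$ mutually orthogonal regular simplices. The constant $C$ depends on $\rho$ but not on the dimension, and the linear dependence on $\delta$ cannot be improved in general. In particular, $2n$ unit vectors with cosine measure at least $(1-\varepsilon)/\sqrt n$ are within mean squared distance $O(\varepsilon)$ of a regular cross-polytope. In the same range of $k$, we obtain the correction term for $k\nmid n$ in the B\"or\"oczky--Wintsche conjecture, up to a factor depending on $\rho$. The proofs analyze one linear program whose objective is built from independent exponential variables.
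\end{abstract}

\begin{highlights}
\item A dimension-free stability theorem, of optimal order, for the cosine measure of $n+k$ vectors with $n/\rho\le k\le n$.
\item In that range, the smallest possible deficit is determined up to a factor depending only on $\rho$.
\item Nearly optimal polling sets with at most $2n$ directions are close to rotated coordinate directions.
\end{highlights}

\end{frontmatter}

\section{Introduction}

Derivative-free optimization treats objective functions that can be evaluated but whose gradients are out of reach \cite{AH}. A direct search method tries a step along each of $m$ directions and shortens the step when all of them fail. What a failure reveals about the gradient is quantified by the \emph{cosine measure} $\cm(\Sset)$ of the direction set $\Sset$. The standard worst-case bound on the number of evaluations is proportional to $m/\cm(\Sset)^2$ \cite{DVZ}. One would therefore like to know which sets of a given size have a large cosine measure. Geometrically, this asks for efficient coverings of the sphere by $m$ equal caps.

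Hare and Sun \cite{HS} studied the computation of the cosine measure in high dimensions. They recast it as norm maximization over a polytope, searched that polytope by random linear programs, and suggested looking for better ways to sample the objective. Their benchmarks include the \emph{optimal orthogonal positive bases} of Hare, Jarry-Bolduc and Planiden \cite{HJP}. For $m=n+k\le 2n$, such a basis consists of $k$ mutually orthogonal regular simplices. If $r$ is the remainder of $n$ modulo $k$, it satisfies
\begin{equation}\label{eq:orth}
\cm(\Sset)^{-2}=\frac{n^2}{k}+\frac{r(k-r)}{k}.
\end{equation}

B\"or\"oczky and Wintsche \cite{BW} conjectured that no set of $n+k$ vectors does better. The cases $k\le2$ are in \cite{BW}, and the case $k=n=4$ is in \cite{DLMZ}. N{\ae}vdal \cite{N} treated minimal and maximal positive bases, and Borodachov \cite{B} treated antipodal sets of $2n$ vectors. Tikhomirov \cite{T} showed that $\sqrt k/n$ is the right order of magnitude of the largest cosine measure. Recently, Ivanov \cite{I} proved the bound $\cm(\Sset)\le1/\sqrt n$ for arbitrary sets of $2n$ vectors, along with bounds for other sizes. See also \cite{FS} for a recent discussion of the problem.

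These results identify extremal sets or values. They leave open whether, in high dimensions, a very different design can be almost as good. Compactness does not answer this question, since its estimates may deteriorate as $n$ grows. The stability theorems we know for related extremal problems on the sphere, such as those in \cite{BBGK} for packings, also have constants that depend on the dimension.

We answer the question when $n/\rho\le k\le n$ for a fixed $\rho$. For every positive spanning set of unit vectors $d_1,\dots,d_{n+k}$, we find an optimal orthogonal positive basis $v_1,\dots,v_{n+k}$ with
\begin{equation}\label{eq:main}
\cm(\Sset)^{-2}\ \ge\ \frac{n^2}{k}+c(\rho)\left(\frac{r(k-r)}{k}+\sum_{i=1}^{n+k}\|d_i-v_i\|^2\right),
\end{equation}
where $c(\rho)>0$. No symmetry or positive independence is assumed. Our contribution is the pair of terms in parentheses. For $k=n$, the inequality without them is Ivanov's theorem. The first term shows that the divisibility correction in \eqref{eq:orth} is unavoidable, up to a constant factor. The second is a stability estimate that is uniform in the dimension. We do not obtain the conjectured constant $1$ in the first term, so we do not settle the conjecture when $k\nmid n$.

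The proof runs the random linear program of \cite{HS} with a different objective. The lack of memory of exponential variables, exploited as by Dyer, Frieze and McDiarmid \cite{DFM}, gives an exact identity for the expected squared norm of the solution. When the deficit is small, the indicators of the inactive constraints are close to linear functions of certain uncorrelated variables. As in the theorem of Friedgut, Kalai and Naor \cite{FKN}, a linear function can be nearly Boolean only for a structural reason. Here the reason is a partition into simplices.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} states the stability theorem, derives its consequences, and shows that its order is sharp. Section~\ref{sec:lp} analyzes the random linear program. Section~\ref{sec:structure} recovers the simplices and proves the theorem. Section~\ref{sec:conclusion} lists the questions that remain.

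\section{Preliminaries}\label{sec:prelim}

The vector of ones is $e$, the coordinate vectors are $e_i$, and $e_A=\sum_{i\in A}e_i$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The positive and negative parts of a vector $\tau=\tau^+-\tau^-$ are taken entrywise. Sets of vectors are indexed, so repetitions are allowed. Their size is always $m=n+k$.

\subsection{Positive Spanning Sets and Cosine Measure}

\begin{definition}
The \emph{positive span} $\pspan(\Sset)$ of $\Sset=\{d_1,\dots,d_m\}\subset\R^n$ is the set of nonnegative combinations of the $d_i$. The set is \emph{positive spanning} if $\pspan(\Sset)=\R^n$. If the $d_i$ are unit vectors, the \emph{cosine measure} is
$$\cm(\Sset)=\min_{\|v\|=1}\ \max_i\ d_i^\top v.$$
\end{definition}

A positive spanning set has $k\ge1$, and
$$P=\{x\in\R^n: d_i^\top x\le1\text{ for all }i\}$$
is a polytope. Put $R(\Sset)=\max_{x\in P}\|x\|$.

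\begin{theorem}\cite[Section 3]{HS}\label{thm:HS}
If $\Sset$ is a finite positive spanning set of unit vectors, then $R(\Sset)=1/\cm(\Sset)$.
\end{theorem}

Our proof projects the vectors onto a subspace. We therefore allow shorter vectors, including zero, in the next definition.

\begin{definition}
The \emph{deficit} of a positive spanning set of $n+k$ vectors in the closed unit ball of $\R^n$ is $\delta=R(\Sset)^2-n^2/k$.
\end{definition}

Lemma~\ref{lem:tune} shows that $\delta\ge0$ for all $n$ and $k$.

\subsection{Optimal Orthogonal Positive Bases}

A \emph{regular simplex} of dimension $p\ge1$ is a set of $p+1$ unit vectors with pairwise inner products $-1/p$. Within its span it has $R=p$.

\begin{definition}\cite{HJP}
Let $1\le k\le n$. An \emph{optimal orthogonal positive basis} of size $n+k$ is a union of $k$ regular simplices in mutually orthogonal subspaces of $\R^n$, whose dimensions sum to $n$ and differ by at most one.
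\end{definition}

For a union of sets in orthogonal subspaces, $P$ is a product and $R^2$ is additive. This gives \eqref{eq:orth}. When $k=n$, the basis is a \emph{regular cross-polytope}, that is, an orthonormal basis together with its negative.

\section{Stability}\label{sec:results}

This section presents the main theorem and its consequences. The theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
For every $\rho\ge1$ there is a constant $C=C(\rho)$ with the following property. Let $\Sset=\{d_1,\dots,d_{n+k}\}$ be a positive spanning set of unit vectors in $\R^n$ with $n/\rho\le k\le\rho n$, and let $\delta=\cm(\Sset)^{-2}-n^2/k$.
\begin{enumerate}[label=(\roman*)]
\item There is an integer $p\ge1$ with $|n-pk|\le C\delta$.
\item If $k\le n$, there is an optimal orthogonal positive basis $\{v_1,\dots,v_{n+k}\}$ with
$$\sum_{i=1}^{n+k}\|d_i-v_i\|^2\le C\delta.$$
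\end{enumerate}
\end{theorem}

Since $r(k-r)/k\le\min\{r,k-r\}\le|n-pk|$ for every integer $p$, the two parts give \eqref{eq:main}. Let $\mu(n,k)$ be the largest cosine measure of $n+k$ unit vectors in $\R^n$.

\begin{corollary}\label{cor:gap}
Let $n/\rho\le k\le n$, and let $r$ be the remainder of $n$ modulo $k$. Then
$$\frac1{C(\rho)}\cdot\frac{r(k-r)}k\ \le\ \mu(n,k)^{-2}-\frac{n^2}k\ \le\ \frac{r(k-r)}k.$$
Every maximizer is within total squared distance $C(\rho)\min\{r,k-r\}$ of an optimal orthogonal positive basis.
\end{corollary}
\begin{proof}
By \eqref{eq:orth}, a maximizer has positive cosine measure and deficit at most $r(k-r)/k$. In particular it is positive spanning, and Theorem~\ref{thm:main} applies.
\end{proof}

Thus, along a sequence with $k\le n$ and $n/k\to a<\infty$, the bound $\sqrt k/n$ is asymptotically attained exactly when $a$ is an integer. For $2n$ vectors, Theorem~\ref{thm:main} takes the following form.

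\begin{corollary}\label{cor:cross}
There is an absolute constant $C$ with the following property. If $0\le\varepsilon\le1/2$ and unit vectors $d_1,\dots,d_{2n}\in\R^n$ have cosine measure at least $(1-\varepsilon)/\sqrt n$, then some regular cross-polytope $\{v_1,\dots,v_{2n}\}$ satisfies
$$\frac1{2n}\sum_{i=1}^{2n}\|d_i-v_i\|^2\le C\varepsilon.$$
\end{corollary}
\begin{proof}
Here $\delta\le((1-\varepsilon)^{-2}-1)n\le6\varepsilon n$. Take $\rho=1$.
\end{proof}

The next consequence concerns the complexity factor of direct search. It needs no lower bound on $k$.

\begin{corollary}\label{cor:poll}
Let $\Sset$ be a positive spanning set of $m\le2n$ unit vectors in $\R^n$. Then $m/\cm(\Sset)^2\ge2n^2$. If $m/\cm(\Sset)^2\le(2+\varepsilon)n^2$ with $0\le\varepsilon\le1$, then there are distinct elements $v_1,\dots,v_m$ of a regular cross-polytope with $\sum_i\|d_i-v_i\|^2\le C\varepsilon n$, where $C$ is absolute.
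\end{corollary}
\begin{proof}
We have
$$\frac m{\cm(\Sset)^2}=2n^2+n^2\,\frac{n-k}k+m\delta.$$
This gives the first claim. Under the second hypothesis it gives $n-k\le\varepsilon k$ and $\delta\le\varepsilon n$. Apply Theorem~\ref{thm:main} with $\rho=2$. The resulting basis consists of antipodal pairs and $n-k$ triangles. Replace each triangle by three elements of a regular cross-polytope in its plane. This changes at most $3\varepsilon n$ vectors.
\end{proof}

The linear dependence on $\delta$ is sharp for deficits ranging from a constant to a multiple of $n$. In particular, the order $\varepsilon$ in Corollary~\ref{cor:cross} cannot be improved uniformly in $n$.

\begin{proposition}
For each integer $1\le j\le n/4$ there are $2n$ unit vectors in $\R^n$ with deficit $j/\cos^2(\pi/5)$ whose total squared distance from every regular cross-polytope is at least $3j/4$.
\end{proposition}
\begin{proof}
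Place $j$ regular triangles, $j$ regular pentagons and $n-4j$ antipodal pairs in mutually orthogonal subspaces. Then $R^2=4j+j/\cos^2(\pi/5)+n-4j$. If $d_i$ belongs to a triangle, then $\|d_i+d_l\|\ge1$ for every $l$. So $v_l=-v_i$ implies $\|d_i-v_i\|^2+\|d_l-v_l\|^2\ge1/2$. At least $3j/2$ antipodal pairs of the cross-polytope contain the index of a triangle vector.
\end{proof}

\section{Random Linear Programs with Exponential Objectives}\label{sec:lp}

Throughout this section, $\Sset=\{d_1,\dots,d_m\}$ is a positive spanning set in the unit ball. Section~\ref{sec:identity} derives exact identities for the random program. Section~\ref{sec:tune} chooses its parameters, and Section~\ref{sec:approx} proves an approximation lemma.

\subsection{Exact Identities}\label{sec:identity}

The normal cone at a vertex of $P$ is generated by the $d_i$ that are active there. Triangulate each normal cone using these generators. This gives a collection of index sets $B$ of size $n$ such that the cones $\pspan\{d_i:i\in B\}$ are simplicial, cover $\R^n$, and have disjoint interiors. For each $B$, the constraints indexed by $B$ are active at a vertex $x_B$.

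Fix scales $\lambda_1,\dots,\lambda_m>0$ and a shift $c_0\in\R^n$. Let $\xi_1,\dots,\xi_m$ be independent exponential variables with mean one, and set
$$c=c_0+\sum_{i=1}^m\lambda_i(\xi_i-1)d_i.$$
The vector $c$ has a density, so almost surely it is interior to exactly one of the cones. From now on $B$ denotes the index set of that cone. The random vertex $x=x_B$ maximizes $c^\top x$ over $P$.

Let $b_i=1$ if $i\notin B$ and $b_i=0$ if $i\in B$. Put $q_i=\E b_i$, so that $\sum_iq_i=k$. Define $\tau\in\R^m$ by
\begin{equation}\label{eq:tau}
\tau_i=\xi_i\quad(i\notin B),\qquad \sum_{i=1}^m\lambda_i\tau_id_i=\sum_{i=1}^m\lambda_id_i-c_0.
\end{equation}
Then $c=\sum_{i\in B}\lambda_i(\xi_i-\tau_i)d_i$. Finally, set
$$\eta=\tau^+-b,\qquad \eta_\theta=\theta^\top\eta\quad(\theta\in\R^m),\qquad \bar c=\sum_{i=1}^m\lambda_i\eta_id_i.$$
All these variables are piecewise affine in $\xi$, so they have finite moments of every order. Let $\F$ be the $\sigma$-algebra generated by $B$ and $(\xi_i)_{i\notin B}$.

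\begin{lemma}\label{lem:identities}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item $\eta=\E[\xi-e\mid\F]$. Moreover, $\E\eta=0$, $\E\eta\eta^\top=\Diag(q_1,\dots,q_m)$, and $\E\eta_\theta^4\le9\|\theta\|^4$.
\item For all $\phi,\psi,\theta\in\R^m$,
\begin{multline*}
\E[\eta_\phi\eta_\psi\eta_\theta]=\sum_j\Big(\phi_j\psi_j\E[b_j\eta_\theta]+\phi_j\theta_j\E[b_j\eta_\psi]\\
+\psi_j\theta_j\E[b_j\eta_\phi]+2q_j\phi_j\psi_j\theta_j\Big).
\end{multline*}
\item If $c_0=0$ or $\E x=0$, then
$$\E\|x\|^2=\sum_i\Big(2\lambda_i(1-q_i)-\lambda_i^2q_i\|d_i\|^2+2\lambda_i\E\tau_i^-\Big)+\E\|x-\bar c\|^2.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a candidate index set $B$ and the values $(\xi_i)_{i\notin B}$. These determine $\tau$ through \eqref{eq:tau}. The objective is interior to the cone of $B$ exactly when $\xi_i>\tau_i$ for all $i\in B$. This is a product event. By lack of memory, conditionally on $\F$, the variables $\xi_i-\tau_i^+$ for $i\in B$ are independent exponentials with mean one.

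Hence $\xi-e=\eta+\chi$, where $\eta$ is $\F$-measurable. Conditionally on $\F$, the $\chi_i$ are independent and centered, with second moment $1-b_i$ and third moment $2(1-b_i)$.

(i) The first two claims follow at once. Comparing covariances gives $I=\E\eta\eta^\top+\Diag(1-q_1,\dots,1-q_m)$. By Jensen's inequality,
$$\E\eta_\theta^4\le\E(\theta^\top(\xi-e))^4=3\|\theta\|^4+6\sum_j\theta_j^4\le9\|\theta\|^4.$$

(ii) The corresponding third moment of $\xi-e$ is $2\sum_j\phi_j\psi_j\theta_j$. Expand it using $\xi-e=\eta+\chi$ and condition on $\F$. Terms with one factor $\chi$ vanish. The terms with two factors are
$$\sum_j\phi_j\psi_j\E[(1-b_j)\eta_\theta]=-\sum_j\phi_j\psi_j\E[b_j\eta_\theta]$$
and its two analogues. The term with three factors is $2\sum_j(1-q_j)\phi_j\psi_j\theta_j$. Rearranging proves (ii).

(iii) We have $c_0+\bar c=\E[c\mid\F]=\sum_{i\in B}\lambda_i(1+\tau_i^-)d_i$. Since $d_i^\top x=1$ on $B$ and $\tau_i^-=0$ off $B$,
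$$\E[x^\top\bar c]=\sum_i\lambda_i(1-q_i+\E\tau_i^-).$$
By (i), $\E\|\bar c\|^2=\sum_i\lambda_i^2q_i\|d_i\|^2$. Substitute these in $\|x\|^2=2x^\top\bar c-\|\bar c\|^2+\|x-\bar c\|^2$.
\end{proof}

\begin{remark}
With $c_0=0$ and all $\lambda_i=n/k$, part (iii) gives $\E\|x\|^2\ge n^2/k$. So one iteration of the heuristic of \cite{HS}, with objective $\sum_i(\xi_i-1)d_i$, reaches this value in expectation on every input.
\end{remark}

\subsection{Choice of Parameters}\label{sec:tune}

Write $\lambda=n/k$ and $q=k/m=1/(\lambda+1)$. We adjust the parameters so that the deficit also controls how far the $q_i$ are from $q$.

\begin{lemma}\label{lem:tune}
There are $c_0\in\R^n$ and $\lambda_i\in[\lambda/2,\lambda+1/2]$ such that $\E x=0$ and $\lambda_i=\lambda+\frac12(1-q_i/q)$ for all $i$. For these parameters,
\begin{equation}\label{eq:budget}
\sum_i\left(\frac34\Big(1-\frac{q_i}q\Big)^2+\lambda_i^2q_i(1-\|d_i\|^2)+2\lambda_i\E\tau_i^-\right)+\E\|x-\bar c\|^2\le\delta.
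\end{equation}
Consequently $\delta\ge0$. If $1/\rho\le\lambda\le\rho$, then $\sum_i(1-\|d_i\|^2)\le C_1(\rho)\delta$.
\end{lemma}
\begin{proof}
For given parameters, $c$ is almost surely interior to its cone. By dominated convergence, $q_i$ and $\E x$ are therefore continuous in the parameters.

Since $P$ contains the unit ball, $c^\top x\ge\|c\|$. Thus
$$c_0^\top\E x\ge\|c_0\|-(1+R(\Sset))\,\E\|c-c_0\|.$$
Choose a closed ball $\mathcal B$ about the origin so large that the right side is positive on its boundary, for all scales in $[\lambda/2,\lambda+1/2]$. Consider the map that sends each $\lambda_i$ to $\lambda+\frac12(1-q_i/q)$ and sends $c_0$ to the point of $\mathcal B$ nearest to $c_0-\E x$. It is a continuous self-map of $[\lambda/2,\lambda+1/2]^m\times\mathcal B$, so it has a fixed point by Brouwer's theorem. If $\E x\ne0$ at that point, then $c_0$ is on the boundary of $\mathcal B$ and $\E x$ is a negative multiple of $c_0$. This contradicts the choice of $\mathcal B$.

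Put $s_i=1-q_i/q$. At the fixed point,
$$2\lambda_i(1-q_i)-\lambda_i^2q_i=2\lambda(1-q_i)-\lambda^2q_i+(1-q_i/4)s_i^2.$$
The first two terms on the right sum over $i$ to $2\lambda n-\lambda^2k=n^2/k$. Now Lemma~\ref{lem:identities}(iii) and $\|x\|\le R(\Sset)$ give \eqref{eq:budget}.

For the last claim, the first term of \eqref{eq:budget} shows that at most $16\delta/3$ indices have $q_i<q/2$. The second term handles all other indices.
\end{proof}

\subsection{Bounded Approximation within a Subspace}\label{sec:approx}

Inequality \eqref{eq:budget} controls $\tau^-$ only in the $1$-norm, so we will have to test it against bounded vectors. The next lemma supplies them. Projection of a random point onto a section of a cube is familiar from discrepancy theory \cite{R}. The integration by parts below is the exponential analogue of a Gaussian calculation in \cite{MW}.

\begin{lemma}\label{lem:approx}
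For all $K,\varepsilon>0$ there is $\Lambda=\Lambda(K,\varepsilon)$ with the following property. If $L\subseteq\R^m$ is a subspace and $M\in\R^{m\times m}$ has its range in $L$ and satisfies $\|M\|\le K$, then
$$\E\dist\big(M\eta,\ L\cap[-\Lambda,\Lambda]^m\big)^2\le\varepsilon\|M\|_F^2.$$
\end{lemma}
\begin{proof}
Let $\mathcal C=L\cap[-\Lambda,\Lambda]^m$, and let $\pi$ be the nearest point map onto $\mathcal C$. Squared distance to $\mathcal C$ is convex. By Lemma~\ref{lem:identities}(i), it therefore suffices to treat $v=M(\xi-e)$ in place of $M\eta$. Since $0\in\mathcal C$, we have $\|\pi(v)\|\le\|v\|$ and $\|v-\pi(v)\|^2\le v^\top(v-\pi(v))$.

On the convex region where $\pi(v)$ is relatively interior to a given face of $\mathcal C$, the map $\pi$ is the projection onto the affine hull of that face. So, almost everywhere, the Lipschitz map $\xi\mapsto v-\pi(v)$ has derivative $TM$. Here $T$ is an orthogonal projection whose rank is at most the number of entries of $\pi(v)$ equal to $\pm\Lambda$. In particular, $\rank T\le\|v\|^2/\Lambda^2$.

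For Lipschitz $f$, integration by parts gives $\E[(\xi_j-1)f(\xi)]=\E[\xi_j\partial_jf(\xi)]$. For any $s>0$, we use $\xi_j\le s+(\xi_j-s)^+$ and $\E\|v\|^2=\|M\|_F^2$ to obtain
\begin{align*}
\E[v^\top(v-\pi(v))]&=\E\sum_j\xi_j\|TMe_j\|^2\\
&\le sK^2\,\E\rank T+\exp(-s)\|M\|_F^2\\
&\le\big(sK^2/\Lambda^2+\exp(-s)\big)\|M\|_F^2.
\end{align*}
Choose $s$ large, and then $\Lambda$ large.
\end{proof}

\section{Recovering the Simplices}\label{sec:structure}

We first treat sets whose matrix $D=[d_1\ \cdots\ d_m]$ has bounded operator norm. Section~\ref{sec:proof} removes this assumption.

Given disjoint \emph{blocks} $A_1,\dots,A_\ell\subseteq\{1,\dots,m\}$ of size $p+1$, let $Q_0$ be the orthogonal projection onto the vectors that vanish outside the blocks and sum to zero on each block. On the union of the blocks, $(1+1/p)Q_0$ is the Gram matrix of $\ell$ mutually orthogonal regular simplices of dimension $p$.

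\begin{proposition}\label{prop:bounded}
Let $\Sset$ be a positive spanning set in the unit ball, with $n/\rho\le k\le\rho n$ and $\|D\|^2\le K$. There are an integer $1\le p\le\rho+1$, disjoint blocks $A_1,\dots,A_\ell$ of size $p+1$, and a matrix $U\in\R^{n\times m}$ with orthonormal rows such that
$$|k-\ell|+|n-pk|+\|U^\top U-Q_0\|_F^2+\big\|D-\sqrt{1+1/p}\;U\big\|_F^2\le C(\rho,K)\,\delta.$$
\end{proposition}

Until this proposition is proved, the constants in $O(\cdot)$ and $\lesssim$ depend only on $\rho$ and $K$. Note that $q$ is bounded away from $0$ and $1$.

Take the parameters of Lemma~\ref{lem:tune}, and let $D_\lambda$ have columns $(\lambda_i/\lambda)d_i$. Let $L\subset\R^m$ be the row space of $D_\lambda$, let $Q$ be the orthogonal projection onto $L$, and let $\Pi=I-Q$. The ranks of $Q$ and $\Pi$ are $n$ and $k$. Define
$$H=(1-q)D_\lambda^\top D_\lambda,\qquad y=qD_\lambda^\top x,\qquad\beta_i=q\lambda_i/\lambda.$$
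Then $\|H\|\lesssim1$, $y\in L$ and $\E y=0$. Also $y_i\le\beta_i$, with equality when $b_i=0$. Since $q\lambda=1-q$, we have $y-H\eta=qD_\lambda^\top(x-\bar c)$. Therefore \eqref{eq:budget} gives
\begin{equation}\label{eq:small}
\sum_i\Big((q_i-q)^2+(\beta_i-q)^2+\E\tau_i^-\Big)+\E\|y-H\eta\|^2\lesssim\delta.
\end{equation}

The argument is organized around the quantities
$$u=Q\eta,\qquad w=b-\E b+u,\qquad\omega=\delta+\E\|w\|^2.$$
Thus $w_i$ is the error in approximating the Boolean variable $b_i$ by the affine function $q_i-u_i$ of $\eta$. Sections~\ref{sec:blocks} and~\ref{sec:gram} recover the simplices up to an error $O(\omega)$. Section~\ref{sec:close} uses this structure to show that $\omega\lesssim\delta$.

\subsection{The Partition}\label{sec:blocks}

Define local errors $\varepsilon_i,\alpha_i\ge0$ by
$$\varepsilon_i^2=\E w_i^2+(q_i-q)^2+\sum_jQ_{ij}^2(q_j-q)^2,\qquad \alpha_i^2=\varepsilon_i^2+\sum_jQ_{ij}^2\varepsilon_j^2.$$
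As $\sum_iQ_{ij}^2=Q_{jj}\le1$, we have $\sum_i\alpha_i^2\lesssim\omega$. We also have $\sum_j\Pi_{ij}^2\varepsilon_j^2\le\alpha_i^2$.

Let $g_i=\Pi e_i$, so that $g_i^\top g_j=\Pi_{ij}$. Let $g_i^{(2)}$ be the vector with entries $\Pi_{ij}^2$, for $1\le j\le m$. The next lemma says that this entrywise square nearly stays in the range of $\Pi$.

\begin{lemma}\label{lem:square}
For every $i$,
$$\Pi_{ii}=q+O(\varepsilon_i),\qquad\|Qg_i^{(2)}\|\lesssim\alpha_i,\qquad\sum_j\Pi_{ij}^2\|g_i-g_j\|^2\lesssim\alpha_i.$$
\end{lemma}
\begin{proof}
The variables $u_i$ and $q_i-b_i$ differ by $w_i$, and both have second moment at most one. So $\E u_i^2=q(1-q)+O(\varepsilon_i)$. By Lemma~\ref{lem:identities}(i), we also have $\E u_i^2=\sum_jQ_{ij}^2q_j=qQ_{ii}+O(\varepsilon_i)$. This proves the first estimate.

Let $\|\theta\|\le1$. Substituting $b_j=q_j-u_j+w_j$ gives
\begin{equation}\label{eq:linear}
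\E[b_j\eta_\theta]=-q[Q\theta]_j+O(\varepsilon_j).
\end{equation}
We compute $\E[u_i^2\eta_\theta]$ in two ways. First, Lemma~\ref{lem:identities}(ii) gives
$$\E[u_i^2\eta_\theta]=\sum_jQ_{ij}^2\E[b_j\eta_\theta]+2\sum_jQ_{ij}\theta_j\big(\E[b_ju_i]+q_jQ_{ij}\big).$$
The expression in parentheses is $O(\varepsilon_j)$, by \eqref{eq:linear} with $Qe_i$ in place of $\theta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:first}
\E[u_i^2\eta_\theta]=-q\sum_jQ_{ij}^2[Q\theta]_j+O(\alpha_i).
\end{equation}
Second, since $b_i^2=b_i$,
$$u_i^2=q_i^2+(1-2q_i)b_i+w_i(u_i+q_i-b_i).$$
H\"older's inequality, the fourth moment bound and \eqref{eq:linear} yield
\begin{equation}\label{eq:second}
\E[u_i^2\eta_\theta]=-q(1-2q)[Q\theta]_i+O(\varepsilon_i).
\end{equation}
Now $Q_{ij}^2=\Pi_{ij}^2$ for $j\ne i$, while $Q_{ii}^2=\Pi_{ii}^2+1-2q+O(\varepsilon_i)$. Comparing \eqref{eq:first} and \eqref{eq:second} gives $\theta^\top Qg_i^{(2)}=O(\alpha_i)$, which is the second estimate.

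Taking $\theta=e_i$ gives $\sum_j\Pi_{ij}^3=\Pi_{ii}^2+O(\alpha_i)$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$,
\begin{align*}
\sum_j\Pi_{ij}^2\|g_i-g_j\|^2&=\Pi_{ii}^2+\sum_j\Pi_{ij}^2\Pi_{jj}-2\sum_j\Pi_{ij}^3\\
&=\Pi_{ii}(q-\Pi_{ii})+O(\alpha_i)=O(\alpha_i).\qedhere
\end{align*}
\end{proof}

The last estimate is linear in $\alpha_i$, whereas we control only the sum of the $\alpha_i^2$. We use it to locate the blocks. Quadratic error bounds then come from the second estimate and from the integrality of $N_A=\sum_{j\in A}b_j$.

\begin{lemma}\label{lem:blocks}
There are an integer $1\le p\le\rho+1$ and disjoint blocks $A_1,\dots,A_\ell$ of size $p+1$ such that
$$\big(m-(p+1)\ell\big)+|k-\ell|+|n-pk|+\|Q-Q_0\|_F^2\lesssim\omega.$$
For every block $A$ and every $j\in A$, the event $\{b_j=1,\ N_A=1\}$ has probability at least $q/4$.
\end{lemma}
\begin{proof}
Call $i$ \emph{good} if $\alpha_i\le\alpha_0$, where $\alpha_0>0$ is a sufficiently small constant. All but $O(\omega)$ indices are good. If none is good, then $m\lesssim\omega$, and we take $p=1$ and $\ell=0$.

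For a good index $i$, define
$$A=A(i)=\{j:\|g_j-g_i\|\le\sqrt q/10\}.$$
Since $\|g_i\|^2=q+O(\alpha_0)$, every $j\in A$ has $\Pi_{ij}\ge q/2$. It follows that $|A|\le4/q^2$ and that $\varepsilon_j\lesssim\alpha_i$ for $j\in A$. The last estimate of Lemma~\ref{lem:square} gives
\begin{equation}\label{eq:cluster}
\sum_{j\in A}\|g_j-g_i\|^2+\sum_{j\notin A}\Pi_{ij}^2\lesssim\alpha_i.
\end{equation}
For $j\in A$ we get $\Pi_{ij}=\frac12(\Pi_{ii}+\Pi_{jj}-\|g_i-g_j\|^2)=q+O(\alpha_i)$. Hence $g_i^{(2)}-q^2e_A$ has $1$-norm $O(\alpha_i)$. Summing its entries, and applying $Q$ to it, give respectively
\begin{equation}\label{eq:indicator}
|A|=1/q+O(\alpha_i),\qquad\|Qe_A\|\lesssim\alpha_i.
\end{equation}
Recall that $1/q=\lambda+1$ and $1/\rho\le\lambda\le\rho$. For small $\alpha_0$, all these sets therefore have the same size $p+1$, with $1\le p\le\rho+1$.

For small $\alpha_0$, \eqref{eq:cluster} also gives $\|g_j-g_i\|\le\sqrt q/30$ on $A(i)$. By the triangle inequality, two sets $A(i)$ that meet are equal. Take the distinct sets as the blocks. They cover all good indices, so $m-(p+1)\ell\lesssim\omega$. For each block $A$, choose a good $i$ with $A=A(i)$ and write $\alpha_A=\alpha_i$. Then $\sum_A\alpha_A^2\lesssim\omega$.

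By \eqref{eq:indicator}, $\E N_A=1+O(\alpha_A)$, and
$$N_A-\E N_A=-(Qe_A)^\top\eta+\sum_{j\in A}w_j$$
has second moment $O(\alpha_A^2)$. Because $N_A$ is an integer,
$$\Pr(N_A\ne1)\le\E|N_A-1|\le\E(N_A-1)^2\lesssim\alpha_A^2.$$
Together with $q_j=q+O(\alpha_0)$, this proves the claim about probabilities. Summing over the blocks and the $O(\omega)$ remaining indices gives $k=\sum_iq_i=\ell+O(\omega)$. Hence $n-pk=m-(p+1)k=O(\omega)$.

Finally, let $\Pi_0=\sum_Ae_Ae_A^\top/(p+1)$. This is an orthogonal projection of rank $\ell$, and
$$\|\Pi-\Pi_0\|_F^2=k+\ell-2\tr(\Pi\Pi_0)=k-\ell+\frac2{p+1}\sum_A\|Qe_A\|^2\lesssim\omega.$$
The matrices $Q_0$ and $I-\Pi_0$ differ by the coordinate projection onto the $O(\omega)$ indices outside the blocks. Thus $\|Q-Q_0\|_F^2\lesssim\omega$.
\end{proof}

We record one consequence:
\begin{equation}\label{eq:qp}
m\Big(q-\frac1{p+1}\Big)^2\le m\Big|q-\frac1{p+1}\Big|=\frac{|n-pk|}{p+1}\lesssim\omega.
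\end{equation}

\subsection{The Gram Matrix}\label{sec:gram}

Lemma~\ref{lem:blocks} describes the linear dependencies among the vectors. We next determine the angles between them.

\begin{lemma}\label{lem:gram}
We have $\|H-Q_0\|_F^2\lesssim\omega$, and hence $\|H-Q\|_F^2\lesssim\omega$.
\end{lemma}
\begin{proof}
Let $\mathcal I$ be the union of the blocks. The matrix $H$ is symmetric and its rows have norm $O(1)$. So the entries with an index outside $\mathcal I$ contribute $O(\omega)$.

For $i\in\mathcal I$, set $Y_i=[H\eta]_i$, $\tilde u_i=[Q_0\eta]_i$ and $\tilde w_i=b_i-q+\tilde u_i$. Define $\gamma_i\ge0$ by
$$\gamma_i^2=\E\tilde w_i^2+\E[(1-b_i)(Y_i-q)^2].$$
We have $\tilde w_i=w_i+(q_i-q)+[(Q_0-Q)\eta]_i$, and $y_i=\beta_i$ when $b_i=0$. So \eqref{eq:small} and Lemma~\ref{lem:blocks} give $\sum_{i\in\mathcal I}\gamma_i^2\lesssim\omega$.

\emph{Entries between blocks.} Fix $i$ in a block $A$. Let $\theta_j=H_{ij}$ for $j\in\mathcal I\setminus A$ and $\theta_j=0$ otherwise. By Cauchy--Schwarz,
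$$\E[(1-b_i)(Y_i-q)\eta_\theta]=O(\gamma_i\|\theta\|).$$
Substitute $1-b_i=1-q+\tilde u_i-\tilde w_i$. The term containing $\tilde w_i$ is $O(\gamma_i\|\theta\|)$ by H\"older's inequality. Linear forms in $\eta$ with disjoint supports are uncorrelated, so $\E[\tilde u_i\eta_\theta]=0$. We obtain
\begin{equation}\label{eq:cross}
(1-q)\sum_jq_j\theta_j^2+\E[\tilde u_iY_i\eta_\theta]=O(\gamma_i\|\theta\|).
\end{equation}
By Lemma~\ref{lem:identities}(ii) and the same disjointness,
$$\E[\tilde u_iY_i\eta_\theta]=\sum_{j\in A}[Q_0]_{ij}H_{ij}\E[b_j\eta_\theta]+\sum_{j\in\mathcal I\setminus A}H_{ij}\theta_j\E[b_j\tilde u_i].$$
In both sums, the factor multiplying $b_j$ is centered and uncorrelated with $\tilde u_j$. So $b_j$ may be replaced by $\tilde w_j$, and the expectations are $O(\gamma_j\|\theta\|)$ and $O(\gamma_j)$, respectively. Since $q_j\ge q/4$ on $\mathcal I$, \eqref{eq:cross} and Cauchy--Schwarz give
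$$\|\theta\|^2\lesssim\sum_{j\in A}\gamma_j^2+\sum_{j\in\mathcal I}H_{ij}^2\gamma_j^2.$$
Sum over $i$ and include the columns outside $\mathcal I$. This yields
\begin{equation}\label{eq:off}
\sum_A\sum_{i\in A}\sum_{j\notin A}H_{ij}^2\lesssim\omega.
\end{equation}

\emph{Entries within a block.} Let $i\ne l$ belong to $A$. Put $\sigma_i=\sum_{j\in A}H_{ij}$, and let $\mathcal E$ be the event $\{b_l=1,\ N_A=1\}$. On $\mathcal E$ we have $b_i=0$ and $\eta_l=\xi_l-1$. For $j\in A\setminus\{l\}$ we also have
$$\eta_j=\eta_l+\tilde u_j-\tilde u_l=\xi_l+\tilde w_j-\tilde w_l.$$
Substituting in $Y_i-q$ gives
\begin{equation}\label{eq:within}
\E\big[\mathbf 1_{\mathcal E}(\sigma_i\xi_l-H_{il}-q)^2\big]\lesssim\sum_{j\in A}\gamma_j^2+\sum_{j\notin A}H_{ij}^2.
\end{equation}
As $s\to0$, the probability $\Pr(|a\xi_l-a'|\le s)$ tends to zero uniformly over $a^2+a'^2=1$. Indeed, it is at most $2\sqrt s$ if $|a|\ge\sqrt s$. Otherwise, for small $s$, the event requires $\xi_l\ge1/(2\sqrt s)$. Since $\Pr(\mathcal E)\ge q/4$, the left side of \eqref{eq:within} is at least a constant times $\sigma_i^2+(H_{il}+q)^2$.

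Sum over all blocks and all $i\ne l$ in each block. By \eqref{eq:off} and \eqref{eq:qp}, the quantities $\sigma_i$ and $H_{il}+1/(p+1)$ have sum of squares $O(\omega)$. The diagonal entries are then controlled by
$$H_{ii}-\frac p{p+1}=\sigma_i-\sum_{l\in A\setminus\{i\}}\Big(H_{il}+\frac1{p+1}\Big).\qedhere$$
\end{proof}

\subsection{Bounding the Error by the Deficit}\label{sec:close}

\begin{lemma}\label{lem:close}
We have $\omega\lesssim\delta$.
\end{lemma}
\begin{proof}
Take expected squared norms in $b-\E b=w-u$. Since $\E\|u\|^2=\sum_iq_i(1-\Pi_{ii})$, we get
\begin{equation}\label{eq:energy}
\E\|w\|^2=2\E[u^\top w]+\sum_iq_i(\Pi_{ii}-q_i).
\end{equation}
We have $\sum_i\Pi_{ii}=k=\sum_iq_i$. So the last sum equals $\sum_i(q_i-q)(\Pi_{ii}-q_i)$, which is $O(\sqrt{\delta\omega})$ by Lemma~\ref{lem:square}.

By \eqref{eq:tau}, the vector $D_\lambda\tau$ is deterministic, and hence so is $Q\tau$. Using $b+\eta=\tau^+=\tau+\tau^-$ and $\E\eta=0$, we obtain $Qw=Q(\tau^--\E\tau^-)$. Thus
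\begin{equation}\label{eq:test}
v^\top w=v^\top(\tau^--\E\tau^-)\qquad\text{for all }v\in L.
\end{equation}

Now decompose
$$u=y-(y-H\eta)+(Q-H)\eta.$$
Since $y\in L$, $\E y=0$ and $y_i\le\beta_i$, equations \eqref{eq:test} and \eqref{eq:small} give
$$\E[y^\top w]\le\sum_i\beta_i\E\tau_i^-\lesssim\delta.$$
The second term contributes $O(\sqrt{\delta\omega})$ to $\E[u^\top w]$, again by \eqref{eq:small}.

For the third term, apply Lemma~\ref{lem:approx} to $M=Q-H$, with $\varepsilon>0$ to be chosen. Let $v$ be the point of $L\cap[-\Lambda,\Lambda]^m$ nearest to $M\eta$. By \eqref{eq:test}, $\E[v^\top w]\le2\Lambda\sum_i\E\tau_i^-\lesssim\Lambda\delta$. By Lemma~\ref{lem:gram},
$$\E[(M\eta-v)^\top w]\le\sqrt\varepsilon\,\|M\|_F\sqrt\omega\lesssim\sqrt\varepsilon\,\omega.$$

Inserting these bounds in \eqref{eq:energy} gives
$$\omega\le C\big((1+\Lambda)\delta+\sqrt{\delta\omega}+\sqrt\varepsilon\,\omega\big),$$
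where $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ with $C\sqrt\varepsilon=1/2$. Then $\Lambda$ depends only on $\rho$ and $K$, and $\omega\lesssim\delta$ follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Take $p$ and the blocks from Lemma~\ref{lem:blocks}. Let $s_1,\dots,s_n>0$ be the singular values of $\sqrt{1-q}\,D_\lambda$, and obtain $U$ by replacing each of them by one. Then $U^\top U=Q$. By Lemmas~\ref{lem:gram} and~\ref{lem:close},
$$\big\|\sqrt{1-q}\,D_\lambda-U\big\|_F^2=\sum_j(s_j-1)^2\le\sum_j(s_j^2-1)^2=\|H-Q\|_F^2\lesssim\delta.$$
By \eqref{eq:small}, $\|D-D_\lambda\|_F^2\lesssim\delta$. By \eqref{eq:qp}, replacing $(1-q)^{-1/2}U$ by $\sqrt{1+1/p}\,U$ also costs $O(\delta)$ in squared Frobenius norm. The remaining terms are bounded by Lemmas~\ref{lem:blocks} and~\ref{lem:close}.
\end{proof}

\subsection{Proof of the Stability Theorem}\label{sec:proof}

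It remains to remove the bound on $\|D\|$. Deleting a direction with a large singular value shortens the vectors considerably, while it loses only one dimension. Lemma~\ref{lem:tune} therefore leaves room for few such directions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_1=C_1(3\rho)$ be as in Lemma~\ref{lem:tune}, and set
$$C_2=\rho^2+2\rho,\qquad K=\max\{2(1+\rho),\ 2C_1C_2\}.$$
All constants below depend only on $\rho$. Let $h$ be the number of eigenvalues of $DD^\top$ that exceed $K$. Since $\tr DD^\top=m$, we have $h\le m/K\le\frac12\min\{n,k\}$.

Let $X$ be the span of the remaining eigenvectors, and let $d_i'$ be the orthogonal projection of $d_i$ onto $X$. These vectors positively span $X$, and their matrix $D'$ has $\|D'\|^2\le K$. Their parameters $n'=n-h$ and $k'=k+h$ satisfy $1/(3\rho)\le n'/k'\le\rho$. Their polytope is $P\cap X$. With $\lambda=n/k$,
$$\frac{n'^2}{k'}\ge2\lambda n'-\lambda^2k'\ge\frac{n^2}k-C_2h.$$
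By Theorem~\ref{thm:HS}, their deficit thus satisfies $\delta'\le\delta+C_2h$.

The sum of the deleted eigenvalues is $\|D-D'\|_F^2=\sum_i(1-\|d_i'\|^2)$. Lemma~\ref{lem:tune} gives
$$Kh\le\|D-D'\|_F^2\le C_1\delta'\le C_1\delta+Kh/2.$$
Consequently $h$, $\delta'$ and $\|D-D'\|_F^2$ are all $O(\delta)$.

Apply Proposition~\ref{prop:bounded} in $X$, and regard the columns of $U$ as vectors of $\R^n$. Then $Q=U^\top U$ is an orthogonal projection, $p\lesssim1$, and
\begin{equation}\label{eq:final}
|k-\ell|+|n-pk|+\|Q-Q_0\|_F^2+\big\|D-\sqrt{1+1/p}\;U\big\|_F^2\lesssim\delta.
\end{equation}
This proves (i).

Now suppose that $k\le n$. If $|n-pk|\ge k/2$, then $m\lesssim\delta$, and any optimal orthogonal positive basis satisfies (ii). Otherwise, such a basis has exactly $k-|n-pk|$ simplices of dimension $p$. Discard $O(\delta)$ blocks so that $\ell\le k-|n-pk|$. This preserves \eqref{eq:final} and ensures that $\ell p\le n$.

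Write $Q_0=VV^\top$, where $V\in\R^{m\times\ell p}$ has orthonormal columns. The singular values $s_j$ of $UV\in\R^{n\times\ell p}$ lie in $[0,1]$. Replacing each by one gives a matrix $W$ with orthonormal columns and
$$\|UV-W\|_F^2\le\sum_j(1-s_j^2)=\|(I-Q)Q_0\|_F^2\le\|Q-Q_0\|_F^2.$$
Also $\|U(I-Q_0)\|_F=\|Q(I-Q_0)\|_F\le\|Q-Q_0\|_F$. Hence $\|U-WV^\top\|_F^2\lesssim\delta$.

For $i$ in a block, let $v_i$ be column $i$ of $\sqrt{1+1/p}\,WV^\top$. The inner products of these vectors are the entries of $(1+1/p)Q_0$. They therefore form $\ell$ mutually orthogonal regular simplices of dimension $p$. By \eqref{eq:final}, their total squared distance from the corresponding $d_i$ is $O(\delta)$.

Complete them, in the orthogonal complement of their span, to an optimal orthogonal positive basis of size $m$. Assign the new vectors to the unused indices in any order. There are $m-(p+1)\ell=(n-pk)+(p+1)(k-\ell)=O(\delta)$ such indices, and each contributes at most $4$. This proves (ii).
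\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $n/\rho\le k\le n$, a set of $n+k$ directions can approach the cosine measure $\sqrt k/n$ only if it is close to a union of orthogonal regular simplices. The estimate is linear in the deficit and uniform in the dimension. It also determines the order of the loss caused by $k$ not dividing $n$. Both facts come from the moments of a single random linear program over the polytope of \cite{HS}.

Several questions remain. The B\"or\"oczky--Wintsche conjecture amounts to replacing $1/C(\rho)$ by $1$ in Corollary~\ref{cor:gap}, and our estimates are far from giving that constant. Our constants depend on $\rho$, so the stability theorem gives no uniform statement when $k=o(n)$. Finally, it would be useful to compare exponential and uniform objectives numerically on the test collection of \cite{HS}.

\end{document}
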